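\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,url,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{Def}{Definition}
\newtheorem{ex}{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wt}{wt}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\RM}{\mathrm{RM}}
\allowdisplaybreaks

\begin{document}

\title{Perfect Probabilistic Girth and Incoherence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A matrix of rank $k$ has {\it perfect probabilistic girth} if exactly $k$ random columns are linearly independent with high probability. Except in degenerate dimensions, this cannot happen over a fixed finite field. We show that over the reals it holds for every unit-norm tight frame with polynomially small coherence whose matrix of squared inner products has a spectral gap, provided the number of columns is between $(1+\Omega(1))k$ and $k^{O(1)}$. No symmetry or algebraic structure is required. As a consequence, almost all minors of any large Hadamard matrix are nonzero. We also obtain that real interpolation by multilinear polynomials of degree at most $d$, at $\binom{m}{\le d}$ random points of $\{0,1\}^m$, is uniquely solvable with high probability, whenever $d/m$ stays away from $1/2$. This extends Koml\'os's theorem on random binary matrices, which is the case $d=1$. For Reed--Muller matrices of constant relative rank, which this leaves out, we prove the weaker high-girth property over every field.
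\end{abstract}

\section{Introduction}
Let $A$ be a $k\times n$ matrix of rank $k$, and draw its columns one at a time in a random order. How long do they remain linearly independent? Abbe and Wigderson \cite{aw} call $A$ {\it high-girth} if they typically do so for $k-o(n)$ steps. They construct such matrices over every field by selecting rows of the Sierpinski matrix, and they show that high girth is equivalent to achieving capacity on the erasure channel.

Is the loss of $o(n)$ columns necessary? Over a fixed finite field some loss is unavoidable. Over $\mR$ there are matrices with no loss at all, for two known reasons. The first is algebraic structure, as in Vandermonde matrices and other full-spark constructions \cite{acm,ks}. The second is independence of the entries, as in Koml\'os's theorem that a random binary square matrix is nonsingular with high probability \cite{komlos}. Neither applies to a typical structured measurement matrix, such as a set of rows of a Hadamard matrix. Its entries are fixed, and it may have dependent sets of only $O(\sqrt k)$ columns.

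In this paper, we give a third reason, which involves only the inner products between pairs of columns. Suppose that the columns form a unit-norm tight frame, that their coherence is polynomially small, and that the matrix of squared inner products has a spectral gap. For $(1+\Omega(1))k\le n\le k^{O(1)}$, we prove that
\begin{align}
\pp\{k\text{ random columns of $A$ form a basis}\}\to 1. \label{goal}
\end{align}
This is Theorem \ref{main}. Its hypotheses can be checked in polynomial time, whereas the worst-case girth is NP-hard to compute \cite{tp}.

Earlier results on incoherent frames do not reach $k$ columns. Tropp \cite{tropp-sub} proved that an order of $k/\log n$ random columns are well conditioned. Haikin, Zamir and Gavish \cite{hzg} observed that random subframes of linear size have a universal limiting spectrum, and this was proved for classes of frames in \cite{mmp,kunisky}. A limiting spectrum determines the rank only up to $o(k)$, so it does not decide whether a square submatrix is singular.

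Our main application concerns the Sierpinski matrix, with rows selected by weight as for Reed--Muller (RM) codes. We prove \eqref{goal} over $\mR$ for the RM matrix of degree $d$ in $m$ variables, whenever $d/m$ stays away from $1/2$ (Theorem \ref{rm}). Independence of $(1-\e)k$ random columns was shown over $\F_2$ by Abbe, Shpilka and Wigderson \cite{asw} for $d=o(\sqrt{m/\log m})$, by Bhandari et al.\ \cite{bhss} when $d/m$ is at most a small constant, and by Kudekar et al.\ \cite{kkmpsu} for constant relative rank. Such results pass to $\mR$, where they are used to study polynomial threshold functions \cite{bv,anthony}. They do not cover the square case, which fails over $\F_2$. We do not settle the square case for $d=m/2+o(m)$. For constant relative rank, we show instead that the RM matrix is high-girth over every field (Theorem \ref{anyfield}), extending \cite{kkmpsu} to odd characteristic.

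The proof of Theorem \ref{main} follows the Gram matrix of the remaining columns, modulo the span of those already drawn. We show that this matrix stays incoherent down to rank $k^{\beta}$, for any fixed $\beta>0$, and that the remaining columns then have Gaussian moments. Several ideas have precedents. Kyng and Sachdeva \cite{kyng} analyze a randomized elimination by matrix martingales. A spectral gap for a matrix of variances is a standard stability condition in random matrix theory \cite{eyy}. Tao and Vu \cite{tv} reduce a square matrix with i.i.d.\ entries to a small, nearly Gaussian one by projecting away most of its rows. In our setting, the Gaussian behavior has to come from the random order alone.

\section{Perfect Probabilistic Girth}
\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|$ for the operator norm. For matrices, $O(\cdot)$ refers to the operator norm unless stated otherwise. For a symmetric $X$, let $\lambda_2(X)$ be its second largest eigenvalue, and let $X^\circ$ be $X$ with its diagonal set to zero. The entrywise product $X\circ Y$ is positive semidefinite (PSD) when $X$ and $Y$ are. An event holds with high probability (w.h.p.) if its probability tends to $1$ along the sequence of matrices considered.

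\subsection{Probabilistic girth without loss}
Following \cite{aw}, a sequence of matrices with $\rank(A)/n\to\mu$ is {\it $\mu$-high-girth} if, for every $s<\mu$, keeping each column independently with probability $s$ gives linearly independent columns w.h.p. We study a stronger property.

\begin{Def}
A sequence of matrices $A$ has {\it perfect probabilistic girth} if a uniformly random set of exactly $\rank(A)$ columns is linearly independent w.h.p.
\end{Def}

The property depends only on the row space. It is also self-dual: a set of columns is a basis for $A$ if and only if its complement is a basis for a matrix whose rows span $\ker A$.

\begin{ex}\label{finite}
Over a fixed field $\F_q$, the property fails whenever $k\ge2$ and $n-k\to\infty$. Modulo $k-2$ independent columns, the others lie on $q+1$ lines through the origin. So the last two draws are dependent with probability at least $1/(q+1)-o(1)$.
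\end{ex}

\section{Perfect probabilistic girth from incoherence}
\subsection{Mixing frames}
\begin{Def}\label{mixing}
Let $0<\e\le 1/2$. A real $k\times n$ matrix $A$ with columns $v_1,\dots,v_n$ is an {\it $\e$-mixing frame} if $k\le(1-\e)n$, $n\le k^{1/\e}$, and
\begin{enumerate}
\item $\|\frac kn AA^T-I\|\le k^{-\e}$;
\item every entry of $A^TA-I$ is at most $k^{-\e}$ in absolute value;
\item the $n\times n$ matrix with entries $\frac kn\langle v_x,v_y\rangle^2$ has second largest eigenvalue at most $1-\e$.
\end{enumerate}
\end{Def}
For a unit-norm tight frame, the matrix in 3) is doubly stochastic, and 3) says that the associated random walk on the columns mixes rapidly.

\begin{thm}\label{main}
Fix $\e$. Any sequence of $\e$-mixing frames with $k\to\infty$ has perfect probabilistic girth.
\end{thm}

Condition 3) cannot be dropped. The direct sum of two copies of a mixing frame satisfies the other conditions with a smaller $\e$. A basis must take equally many columns from both copies, which has probability $o(1)$.

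\begin{ex}
Let $H$ be any Hadamard matrix of order $k$. Then $[\,I\mid H/\sqrt k\,]$ is $\frac12$-mixing, since the matrix in 3) has eigenvalues $1$ (once), $\frac12$ and $0$. Its $k$-sets of columns correspond to the square submatrices of $H$. Hence, as $k\to\infty$, all but a vanishing fraction of the minors of $H$ are nonzero.
\end{ex}

\begin{ex}
A real equiangular tight frame with $k\le n/2$ has $n\le k^2$, coherence at most $k^{-1/2}$, and second eigenvalue at most $k/n$ in 3). It is therefore $\frac12$-mixing. The dual of such a frame is again equiangular. So real equiangular tight frames have perfect probabilistic girth whenever $\min(k,n-k)\to\infty$.
\end{ex}

\subsection{The conditional Gram matrix}
Let $A$ be $\e$-mixing and put $a_x=(AA^T)^{-1/2}v_x$, so that $\sum_xa_xa_x^T=I$. Draw the columns uniformly without replacement. We index the steps by the remaining rank $j=k,k-1,\dots,0$, and stop if a dependent column is drawn. At step $j$, let $\Omega_j$ be the set of undrawn columns, and let $\Pi_j$ be the projection onto the orthogonal complement of the drawn $a_x$. Put
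\begin{align}
n_j=|\Omega_j|=n-k+j,\qquad r_j=j/n_j .
\end{align}
Note that $1-r_j=n_0/n_j\ge\e$ and $r_j\le j/(\e k)$. We drop the index $j$ when it is clear.

\begin{Def}
The {\it conditional Gram matrix} at step $j\ge1$ is
\begin{align}
K_{yz}=\langle a_y,\Pi_ja_z\rangle/r_j,\qquad y,z\in\Omega_j .
\end{align}
Let $D$ be its diagonal part, and let $e$ be the constant unit vector on $\Omega_j$. We set $W=r\,K\circ K$ and $\rho_j=\|W-ee^T\|$.
\end{Def}

The matrix $rK$ is an orthogonal projection of rank $j$. A column $y$ lies in the span of the drawn ones exactly when $K_{yy}=0$.

Suppose that $D$ is invertible and that $x$ is drawn next. Define $w_y=K_{yx}/\sqrt{K_{xx}}$ for $y\ne x$, and $w_x=0$. The next conditional Gram matrix is the restriction to $\Omega_{j-1}$ of
\begin{align}
\hat K=(1+\gamma)(K-ww^T),\qquad \gamma=\frac{1-r}{j-1}, \label{update}
\end{align}
since $1+\gamma=r_j/r_{j-1}$. Let $\E_j$ denote the average over $x\in\Omega_j$. Using $rK^2=K$, we get
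\begin{align}
j\,\E_j[ww^T]&=rK^\circ D^{-1}K^\circ\notag\\
&=(1-2r)K+rD-\Gamma, \label{mean}
\end{align}
where $\Gamma=rK(I-D^{-1})K$. If $D=I$, then $\Gamma=0$ and the diagonal of $K$ has no drift, up to lower-order terms. The following lemma shows that this balance is stable.

\begin{lem}\label{stable}
Fix $0<\beta\le\e/2$, and let $\eta=k^{-\beta/3}$ and $\kappa=\e^2/2$. W.h.p., the process reaches every step $j\ge k^\beta$, and at all these steps
\begin{align}
\max_{y,z}|(K-I)_{yz}|\le\eta,\quad \rho_j=O\big((j/k)^\kappa+\eta^{1/5}\big). \label{good}
\end{align}
\end{lem}

The diagonal of $K$ is no longer concentrated when $j$ is bounded, so the last steps need another argument. Put $\zeta_x=\sqrt{n_0}\,\Pi_ja_x$, and let $g$ be a standard Gaussian vector in $\mR^k$. For even $p\ge2$, define the tensors
\begin{align}
M_p=\frac1{n_0}\sum_{x\in\Omega_j}\zeta_x^{\otimes p},\qquad \Sigma_p=\E_g(\Pi_jg)^{\otimes p},
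\end{align}
and $N_p=M_p-\Sigma_p$. Note that $N_2=0$.

\begin{lem}\label{gauss}
Fix an even $p_0\ge8$. There is $0<\beta_0\le\e/2$ such that, w.h.p., the process reaches step $j_0=\lceil k^{\beta_0}\rceil$, and at this step $|N_p|\le j_0^{-2}$ for all even $p$ with $2\le p\le p_0$.
\end{lem}

Thus the remaining columns have nearly Gaussian even moments in every direction at once, and no hyperplane can contain many of them. Both lemmas and Theorem \ref{main} are proved in Section \ref{someproofs}.

\section{Applications of perfect probabilistic girth}
\subsection{Coding for erasures}
The code $\ker A$ corrects a set of erasures exactly when the corresponding columns of $A$ are independent. So a mixing frame with $k$ rows corrects $k$ random erasures w.h.p., which is as many as an MDS code.

This can be achieved with explicit binary matrices. Let $\D$ be a set of $k$ rows of the Walsh--Hadamard matrix of order $n$, and normalize the columns. They form a unit-norm tight frame. Its inner products are the Fourier coefficients of the uniform distribution on $\D$, and the eigenvalues in 3) are
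\begin{align}
|\D\cap(\D+S)|/k,\qquad S\in\F_2^{\log_2 n}. \label{autocorr}
\end{align}

\begin{ex}
Fix $\mu\in(0,1)$. Let $q=2^l$, $n=q^2$ and $t=\lfloor l/2\rfloor$. Take a linear surjection $\pi:\F_q\to\F_2^t$ and a set $Z\subseteq\F_2^t$ of size $\lceil\mu2^t\rceil$ containing $0$. Let
\begin{align}
\D=\{(u,u')\in\F_q^2:\pi(uu')\in Z\}.
\end{align}
With $\psi$ the canonical additive character, the indicator of $\D$ equals $\sum_a\alpha_a\psi(auu')$, where $\alpha_0\to\mu$ and $\sum_a|\alpha_a|\le q^{1/4}$. For $a\ne0$, all Fourier coefficients of $\psi(auu')$ have modulus $1/q$. Hence $k/n\to\mu$ and the coherence is $O(q^{-3/4})$. For $(b,b')\ne0$, the mean of $\psi(auu'+a'(u+b)(u'+b'))$ has modulus $1/q$ if $a\ne a'$, and vanishes if $a=a'\ne0$. So \eqref{autocorr} is $\mu+o(1)$ for $S\ne0$, and Theorem \ref{main} applies. The all-ones row is selected, so changing every $-1$ to $0$ preserves the row space. This gives explicit $0/1$ matrices of relative rank $\mu$ with perfect probabilistic girth over $\mR$.
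\end{ex}

\subsection{Sparse recovery}
Let $A$ be $\e$-mixing and fix $0<\beta\le\e/2$. Draw a support $S$ of size $k-\lceil k^\beta\rceil$ uniformly. By Lemma \ref{stable}, w.h.p.\ the columns in $S$ are independent and their span contains no other column. Any other set of at most $|S|$ columns then has a span that meets this one in a proper subspace. Hence Lebesgue-almost every signal $z$ supported on $S$ is the unique sparsest vector with measurements $Az$. This is a statement on identifiability, and does not provide an efficient decoder.

\subsection{Reed--Muller matrices}
The rows of the Sierpinski matrix $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)^{\otimes m}$ are the evaluations of the multilinear monomials on $\{0,1\}^m$. Let $\RM(m,d)$ consist of the $k=\binom m{\le d}$ rows of degree at most $d$.

\begin{thm}\label{rm}
Fix $\sigma>0$, let $m\to\infty$, and let $d=d(m)\in\{0,\dots,m\}$ satisfy $|d-m/2|\ge\sigma m$. Then $\RM(m,d)$ has perfect probabilistic girth over $\mR$. That is, w.h.p., every real function on a uniformly random set of $\binom m{\le d}$ points of $\{0,1\}^m$ extends to a unique multilinear polynomial of degree at most $d$.
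\end{thm}

\begin{remark}
Let $T$ be a uniformly random set of $N\le2^{(1-\Omega(1))m}$ points. Apply Theorem \ref{rm} to the two consecutive degrees for which $\binom m{\le d}\le N<\binom m{\le d+1}$. It follows that w.h.p.\ the columns $T$ of $\RM(m,i)$ have real rank $\min\{N,\binom m{\le i}\}$ for all $i$ simultaneously. So $T$ has the largest Hilbert function possible for $N$ points of the cube.
\end{remark}

The matrix $\RM(m,d)$ is not itself a mixing frame, because nearby points give correlated columns. The proof passes to a sparse random pool of columns and removes the few close pairs. When $k/2^m$ is constant there is no sparse pool, and we do not know whether the conclusion holds. In that range we have the following.

\begin{thm}\label{anyfield}
If $\binom m{\le d}/2^m\to\mu\in(0,1)$, then $\RM(m,d)$ is $\mu$-high-girth over any field.
\end{thm}

Thus the field independence of the construction in \cite{aw} is shared by the selection by weight. In characteristic $2$, and hence in characteristic $0$, this is due to \cite{kkmpsu}. Theorems \ref{rm} and \ref{anyfield} are proved in the Appendix.

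\section{Some proofs}\label{someproofs}
Throughout, $k$ is large, and implied constants may depend on the fixed parameters. We use the matrix Freedman inequality \cite{freedman}. It concerns a martingale of symmetric $N\times N$ matrices that starts at $0$, has increments of norm at most $b$, and has predictable quadratic variation of norm at most $V$. The probability that its norm ever reaches $t$ is at most $2N\exp(-t^2/(2V+2bt/3))$. We need the following consequence, which includes scalars.

\smallskip
(F) {\it Let $Z_j$ be symmetric matrices of size $k^{O(1)}$, with $Z_j$ determined by the draws up to the one made at step $j$. If $\|Z_j\|\le b$ and $\|\E_jZ_j^2\|\le b^2/j$, then with probability $1-k^{-\omega(1)}$ all partial sums of $Z_j-\E_jZ_j$ are $O(b\log^2k)$.}
\smallskip

We also use Gronwall's inequality: if $u_j\le c+\sum_{i>j}g_iu_i$ for all $j$, with $c,g_i\ge0$, then $u_j\le c\exp(\sum_ig_i)$.

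\begin{proof}[Proof of Lemma \ref{stable}]
Put $\delta_y=K_{yy}-1$ and $f_y=r\sum_{z\ne y}K_{yz}^4$. Call a step {\it regular} if
\begin{align}
\max_{y,z}|(K-I)_{yz}|\le\eta\quad\text{and}\quad\max_yf_y\le\eta^{5/2}.
\end{align}
At step $k$ we have $K=\frac nkA^T(AA^T)^{-1}A$. By Definition \ref{mixing}, the entries of $K-I$ are $O(k^{-\e})\le\eta^3$, and so $f_y\le2\eta^6$. Also $K\preceq(1+o(1))A^TA$, which gives $\lambda_2(W)\le1-\e+o(1)$.

A column drawn at a regular step is independent of the earlier ones. Let $j_*$ be the first step that is not regular or is smaller than $k^\beta$. We show that w.h.p.\ step $j_*$ is regular, so that $j_*<k^\beta$. All martingales below are stopped at $j_*$, or when one of their indices $y,z$ has been drawn. There are $k^{O(1)}$ of them, so we may assume that the conclusion of (F) holds for all.

Let $j>j_*$, so that $1/j\le\eta^3$. Since $rK$ is a projection of rank $j$,
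\begin{align}
\sum_zW_{yz}=1+\delta_y,\quad \|W\|\le1+\eta,\quad\sum_y\delta_y=0 .
\end{align}
From the definition of $w$ and \eqref{mean},
\begin{gather}
|w_y|\le2\eta,\qquad r|w|^2\le1,\notag\\
j\E_jw_y^2=O(1),\qquad j\E_j[ww^T]=O(1/r). \label{wbounds}
\end{gather}
Finally $\|I-D^{-1}\|\le2\|\delta\|_\infty$, which gives
\begin{gather}
-2\eta K\preceq\Gamma\preceq2\eta K,\notag\\
|\Gamma_{yz}|=O(\|\delta\|_\infty),\qquad r\sum_z\Gamma_{yz}^2=O(\eta^2). \label{gbounds}
\end{gather}

{\it Step 1: the spectral gap.} Let $H=W^\circ$. Then $W=H+rI+O(\eta)$, $\|H\|\le2$, and $(H^2)_{yy}=rf_y\le\eta^2$. By \eqref{update}, the next $H$ is the restriction of
\begin{align}
\hat H=(1+\gamma)(H-2X^\circ+Y^\circ),
\end{align}
where $X=rK\circ ww^T$ and $Y=r\,ww^T\circ ww^T$. Both $X$ and $Y$ are PSD, with norm at most $4\eta^2$. Their means are given by
\begin{align*}
j\E_jX&=rK\circ\big((1-2r)K+rD-\Gamma\big),\\
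j\E_jY&=HD^{-2}H .
\end{align*}
By \eqref{gbounds}, $rK\circ\Gamma=O(\eta)$. Therefore
\begin{align}
j\E_j[\hat H-H]=(3r-1)H+H^2+O(\eta). \label{hdrift}
\end{align}
Each of $X$, $Y$ and their diagonal parts is a PSD matrix $Z$ with $Z^2\preceq4\eta^2Z$ and $\E_jZ=O(1/j)$. Extend all matrices by zero to $[n]\times[n]$. Then (F) shows that the sums of $\hat H-\E_j\hat H$ are $O(\eta\log^2k)$.

Let $\theta=\eta^{1/5}$. Consider steps $j>j'>j_*$ with $\tau=(j-j')/j\le\theta$, and write $r=r_j$. Let $R_i$ be the coordinate projection onto $\Omega_i$. For $j\ge i\ge j'$,
\begin{align}
H_i=R_i\Big(H_j+\sum_{i<l\le j}(\hat H_l-H_l)\Big)R_i . \label{telescope}
\end{align}
Hence $H_i=R_iH_jR_i+O(\theta)$, and so $H_i^2\preceq R_iH_j^2R_i+O(\theta)I$. Also $r_i=r+O(\theta)$. Inserting these facts in \eqref{hdrift} and \eqref{telescope} gives
\begin{align}
H_{j'}\preceq R_{j'}\phi(H_j)R_{j'}+O(\theta^2)I,
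\end{align}
where $\phi(t)=t+\tau((3r-1)t+t^2)$. This function is increasing on $[-2,2]$ and vanishes at $0$.

Let $B$ be the positive part of $\phi(H_j)$, and let $b_x$ be the columns of $B^{1/2}$. We have $|b_x|^2=B_{xx}\le2\sqrt{(H_j^2)_{xx}}\le2\eta$. The matrix $R_iBR_i$ has the same eigenvalues as
\begin{align}
B_i=B^{1/2}R_iB^{1/2}=B-\sum_{x\in\Omega_j\setminus\Omega_i}b_xb_x^T .
\end{align}
The term subtracted at step $i$ has conditional mean $B_i/n_i$. By (F), the sum deviates from the sum of these means by $O(\sqrt\eta\log^2k)=O(\theta^2)$. This first gives $B_i=B+O(\theta)$, and then $B_{j'}=(1-\tau r)B+O(\theta^2)$. With $h_j=\max\{\lambda_2(H_j),0\}$, we conclude that
\begin{align}
h_{j'}\le(1-\tau r)\phi(h_j)+O(\theta^2).
\end{align}
Put $z_j=h_j/(1-r_j)$. Since $1-r_{j'}=(1-r)/(1-\tau r)$, this reads
\begin{align}
z_{j'}\le z_j\big(1-\tau(1-r)(1-z_j)\big)+O(\theta^2).
\end{align}
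Initially $z_k\le1-\e+o(1)$. While $z_j\le1-\e/2$, the right side is at most $z_j(j'/j)^\kappa+O(\theta^2)$. Iterate over windows with $\theta/2\le\tau\le\theta$, followed by one shorter window. The errors form a geometric series, so
\begin{align}
z_j\le z_k(j/k)^\kappa+O(\theta).
\end{align}
In particular, the condition $z_j\le1-\e/2$ is maintained.

It follows that $\lambda_2(W)\le r+(1-r)z_j+O(\eta)$ is bounded away from $1$ and is $O((j/k)^\kappa+\theta)$. Since $|We-e|\le\eta$, we have $W=ee^T+W_\perp+O(\eta)$, where $W_\perp\succeq0$ is the compression of $W$ to $e^\perp$. Hence $\rho_j\le\lambda_2(W)+O(\eta)$. This proves the second bound in \eqref{good} for $j>j_*$. For every fixed $c>0$, it gives
\begin{align}
\sum_{j>j_*}(r_j+\rho_j^{\,c})/j=O(1). \label{summable}
\end{align}

{\it Step 2: fourth moments.} Fix $y$. If $y$ is not drawn, its next value of $f_y$ is at most $(1+\gamma)^3\hat f_y$, where $\hat f_y=r\sum_{z\ne y}(K_{yz}-w_yw_z)^4$. Define vectors $u_z=(K^\circ_{yz})^2$ and $t_z=(K^\circ_{yz})^3$. They satisfy
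\begin{align}
r|u|^2=f_y,\quad r\sum_zu_z\le2,\quad r|t|^2=O(\eta^4).
\end{align}
Expanding the fourth power and using \eqref{wbounds},
\begin{align}
\hat f_y-f_y={}&-4rw_y\langle t,w\rangle+6rw_y^2\sum_zu_zw_z^2\notag\\
&+O(\eta^3w_y^2). \label{expand}
\end{align}
The first term is $O(\eta^3)$. By \eqref{wbounds}, its mean square is $O(\eta^2r|t|^2/j)=O(\eta^6/j)$. The other terms are $O(\eta^2w_y^2)$, so they obey the same two bounds. Thus (F) applies with $b=O(\eta^3)$.

We turn to the mean of \eqref{expand}, multiplied by $j$. By \eqref{mean}, \eqref{gbounds} and Cauchy--Schwarz, the first term contributes $-4(1-2r)f_y+O(\eta^3)$. For the second, we have $j\E_j[w_y^2w_z^2]\le(1+3\eta)(Wu)_z$, and
\begin{align}
r\,u^TWu\le r\langle u,e\rangle^2+\rho_j\,r|u|^2\le4/j+\rho_jf_y .
\end{align}
The factor $(1+\gamma)^3$ adds $3(1-r)f_y+O(1/j)$. Altogether,
\begin{align*}
j\E_j[(1+\gamma)^3\hat f_y-f_y]\le(5r+7\rho_j)f_y+O(\eta^3).
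\end{align*}
By (F), Gronwall's inequality and \eqref{summable}, $f_y=O(\eta^3\log^2k)\le\eta^{5/2}$ at all steps $j\ge j_*$.

{\it Step 3: the entries.} By \eqref{update} and \eqref{mean},
\begin{align}
j\E_j[\hat K_{yz}-K_{yz}]=rK^\circ_{yz}+\Gamma_{yz}+O(1/j). \label{kdrift}
\end{align}
We have $|w_yw_z|\le4\eta^2$ and $j\E_jw_y^4=O(f_y)$. So (F) applies to every entry with $b=O(\eta^{5/4})$.

On the diagonal, $\Gamma_{yy}=(W\delta)_y+O(\eta^2)$, and $\delta$ is orthogonal to $e$. Hence, for $j\ge j_*$ and $y\in\Omega_j$,
\begin{align}
\delta^{(j)}_y=\sum_{i>j}\frac{\big((W-ee^T)\delta\big)^{(i)}_y}{i}+O(\eta^{5/4}\log^2k), \label{deltaeq}
\end{align}
where the superscript gives the step. Fix $q\ge2$ so large that $n^{1/q}\le\eta^{-1/16}$. The matrix $W-ee^T$ has norm $\rho_i$ on $\ell_2$ and at most $3$ on $\ell_\infty$. By the Riesz--Thorin theorem, its norm on $\ell_q$ is at most $3\rho_i^{2/q}$. Take $\ell_q$ norms in \eqref{deltaeq}, and use Gronwall's inequality with \eqref{summable}. This gives
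\begin{align}
\|\delta\|_\infty\le\|\delta\|_q=O(n^{1/q}\eta^{5/4}\log^2k)\le\eta^{9/8}.
\end{align}
Now \eqref{gbounds} gives $\Gamma_{yz}=O(\eta^{9/8})$. A last use of Gronwall's inequality in \eqref{kdrift} yields $|K^\circ_{yz}|=O(\eta^{9/8}\log^2k)\le\eta$ for $j\ge j_*$. So step $j_*$ is regular.
\end{proof}

\begin{proof}[Proof of Lemma \ref{gauss}]
Consider a step $j\ge k^\beta$ at which \eqref{good} holds. Let $x$ be the next column, $\xi=\sqrt{n_j}\,\Pi_ja_x$ and $u=\xi/|\xi|$. Then $\E_j\xi\xi^T=\Pi_j$ and $|\xi|^2=jK_{xx}$. The Gram matrix of the tensors $\xi\otimes\xi$, as $x$ ranges over $\Omega_j$, is $jn_jW$. So for any matrix $S$ on the range of $\Pi_j$, viewed as a tensor, the variance of $\xi^TS\xi$ is at most $j\rho_j|S|^2$. That is,
\begin{align}
\E_j(\xi^TS\xi)^2\le(\tr S)^2+j\rho_j|S|^2. \label{quad}
\end{align}

Let $N=N_p$ with $p\ge4$. Its next value is $N'=(I-uu^T)^{\otimes p}N$. Write $N(u)$ and $N(u,u)$ for its contractions with $u$, and $\tr N$ for the contraction of two of its indices. Bonferroni's inequality for commuting projections gives
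\begin{align}
|N'|^2\le|N|^2-p|N(u)|^2+\tbinom p2|N(u,u)|^2 . \label{bonf}
\end{align}
We also have, for any symmetric tensor of order $p$ on $\mR^j$,
\begin{align}
\tbinom p2|\tr N|^2\le\tfrac p2(j+2p)|N|^2. \label{trace}
\end{align}
To see this, identify $N$ with the polynomial $\langle N,z^{\otimes p}\rangle$. The quadratic form $p(p-1)|\tr N|^2$ is then that of the operator $|z|^2\Delta$, where $\Delta$ is the Laplacian. On $|z|^{2t}$ times a harmonic polynomial, this operator has eigenvalue $2t(2p-2t+j-2)\le p(j+2p)$.

Now average \eqref{bonf}. We have $\E_j|N(u)|^2\ge|N|^2/((1+\eta)j)$. Apply \eqref{quad} to each two-index slice of $N$, and use \eqref{trace} to absorb the factors $1+O(\eta)$. This gives
\begin{align}
\E_j|N'|^2\le{}&\Big(1-\frac{p-O(\rho_j+\eta)}j\Big)|N|^2\notag\\
&+\tbinom p2|\tr N|^2/j^2 . \label{onestep}
\end{align}
We use \eqref{onestep} in two stages, both with $j\le\sqrt k$. In this range $\sum_j(\rho_j+\eta)/j=o(1)$. Expectations at step $j$ are restricted to the event that the relevant bounds \eqref{good} have held up to and including that step.

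{\it First stage.} Take $\beta=\beta_1=\min\{\e/2,1/(2p_0)\}$. Here $|\zeta_x|^2=j(1-r)K_{xx}=j(1+\epsilon_x)$ with $\epsilon_x=O(\eta)$. So $\tr M_p=jM_{p-2}+jR$, where $R=n_0^{-1}\sum_x\epsilon_x\zeta_x^{\otimes(p-2)}$. Since $p-2$ is even,
\begin{align*}
|R|^2=\frac1{n_0^2}\sum_{x,y}\epsilon_x\epsilon_y\langle\zeta_x,\zeta_y\rangle^{p-2}=O(\eta^2)|M_{p-2}|^2 .
\end{align*}
Also $\tr\Sigma_p=(j+p-2)\Sigma_{p-2}$ and $|\Sigma_{p-2}|^2=O(j^{p/2-1})$. Hence
\begin{align}
|\tr N_p|^2/j^2=O\big(|N_{p-2}|^2+\eta^2j^{p/2-1}\big).
\end{align}
Let $c_p(j)=j^{-p}\,\E|N_p|^2$ at step $j$. Then \eqref{onestep} gives
\begin{align*}
c_p(j-1)\le{}&\big(1+k^{-\Omega(1)}/j\big)c_p(j)\\
&+O\big(j^{-2}c_{p-2}(j)+\eta^2j^{-p/2-1}\big).
\end{align*}
We have $c_2=0$. At $j=\lfloor\sqrt k\rfloor$ we have $c_p=O(k^{-1/2})$, because $|M_p|^2\le(2j)^{p-2}|M_2|^2=O(j^{p-1})$. Induction on $p$ now yields
\begin{align}
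c_p(j)=O(k^{-1/2}+\eta^2j^{-p/2}).
\end{align}
At $j_1=\lceil k^{\beta_1}\rceil$, this gives $\E|N_p|^2=O(k^{-2\beta_1/3}j_1^{p/2})$ for $p\le p_0$.

{\it Second stage.} Continue with $\beta=\beta_0=\beta_1/(2p_0)$. By \eqref{trace} and \eqref{onestep},
\begin{align}
\E_j|N'|^2\le\Big(1-\frac{p/2-k^{-\Omega(1)}}j\Big)|N|^2 .
\end{align}
So $j^{-p/2}\E|N_p|^2$ grows by at most a constant factor between $j_1$ and $j_0$. At step $j_0$, therefore,
\begin{align*}
j_0^4\,\E|N_p|^2=O(k^{-2\beta_1/3}j_0^{4+p_0/2})=O(k^{-\beta_1/6}).
\end{align*}
Markov's inequality and Lemma \ref{stable}, applied with $\beta_1$ and with $\beta_0$, complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $\alpha>0$. Let $h_i$ be the orthonormal Hermite polynomials. The sum $\Lambda_l=\sum_{i\le l}h_{2i}(0)^2=\sum_{i\le l}\binom{2i}i4^{-i}$ diverges, so we can fix $l$ with $\Lambda_l\ge1/\alpha$. Define a polynomial $P_1$ by
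\begin{align}
P_1(t^2)=\Big(\Lambda_l^{-1}\sum_{i\le l}h_{2i}(0)h_{2i}(t)\Big)^2 .
\end{align}
Then $P_1(0)=1$ and $\E P_1(\chi_1^2)=1/\Lambda_l\le\alpha$, where $\chi_j^2$ is a chi-square variable with $j$ degrees of freedom. Let also $P_2(t)=(1-t)^4$, so that $\E P_2(\chi_j^2/j)\le60/j^2$.

Condition on the draws up to step $j_0$, and assume the conclusion of Lemma \ref{gauss} with $p_0=\max\{8,4l\}$. Let $\Pi$ be the projection onto any subspace of the range of $\Pi_{j_0}$, of dimension $j\ge1$. Pair $N_p$ with the tensor $\Pi^{\otimes p/2}$, whose norm is $j^{p/4}$. For $P\in\{P_1,P_2\}$, this gives
\begin{align}
\frac1{n_0}\sum_{x\in\Omega_{j_0}}P\big(|\Pi\zeta_x|^2/j\big)=\E P(\chi_j^2/j)+O(j_0^{-2}).
\end{align}
The implied constant depends only on $P$. For the constant term of $P$, we used $j_0/n_0\le j_0^{-2}$.

Both polynomials are nonnegative on $[0,\infty)$ and equal $1$ at $0$. Apply $P_2$ to $\Pi$, and $P_1$ to a line in its range. It follows that at most $n_0\min\{2\alpha,C/j^2\}$ columns of $\Omega_{j_0}$ have $\Pi\zeta_x=0$, where $C$ is an absolute constant. This holds in particular for $\Pi=\Pi_j$ at each later step, and $n_j\ge n_0$. So the probability of drawing a dependent column in the last $j_0$ steps is at most
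\begin{align}
\sum_{j\ge1}\min\{2\alpha,C/j^2\}\le C'\sqrt\alpha ,
\end{align}
with $C'$ absolute. Since $\alpha$ was arbitrary, the theorem follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{aw} E.~Abbe and Y.~Wigderson, ``High-girth matrices and polarization,'' in {\it Proc.\ IEEE ISIT}, 2015. arXiv:1501.06528.
\bibitem{acm} B.~Alexeev, J.~Cahill, and D.~G. Mixon, ``Full spark frames,'' {\it J.\ Fourier Anal.\ Appl.}, vol.~18, 2012.
\bibitem{ks} S.~Konyagin and B.~Sudakov, ``An extremal problem for integer sparse recovery,'' arXiv:1904.08661, 2019.
\bibitem{komlos} J.~Koml\'os, ``On the determinant of $(0,1)$ matrices,'' {\it Studia Sci.\ Math.\ Hungar.}, vol.~2, 1967.
\bibitem{tp} A.~M. Tillmann and M.~E. Pfetsch, ``The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing,'' {\it IEEE Trans.\ Inf.\ Theory}, vol.~60, 2014.
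\bibitem{tropp-sub} J.~A. Tropp, ``On the conditioning of random subdictionaries,'' {\it Appl.\ Comput.\ Harmon.\ Anal.}, vol.~25, 2008.
\bibitem{hzg} M.~Haikin, R.~Zamir, and M.~Gavish, ``Random subsets of structured deterministic frames have MANOVA spectra,'' {\it Proc.\ Natl.\ Acad.\ Sci.}, vol.~114, 2017.
\bibitem{mmp} M.~Magsino, D.~G. Mixon, and H.~Parshall, ``Kesten--McKay law for random subensembles of Paley equiangular tight frames,'' {\it Constr.\ Approx.}, vol.~53, 2021.
\bibitem{kunisky} D.~Kunisky, ``Generic MANOVA limit theorems for products of projections,'' arXiv preprint, 2023.
\bibitem{asw} E.~Abbe, A.~Shpilka, and A.~Wigderson, ``Reed--Muller codes for random erasures and errors,'' {\it IEEE Trans.\ Inf.\ Theory}, vol.~61, 2015.
\bibitem{bhss} S.~Bhandari, P.~Harsha, R.~Saptharishi, and S.~Srinivasan, ``Vanishing spaces of random sets and applications to Reed--Muller codes,'' in {\it Proc.\ CCC}, 2022.
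\bibitem{kkmpsu} S.~Kudekar, S.~Kumar, M.~Mondelli, H.~D. Pfister, E.~\c{S}a\c{s}o\u{g}lu, and R.~Urbanke, ``Reed--Muller codes achieve capacity on erasure channels,'' {\it IEEE Trans.\ Inf.\ Theory}, vol.~63, 2017.
\bibitem{bv} P.~Baldi and R.~Vershynin, ``Polynomial threshold functions, hyperplane arrangements, and random tensors,'' {\it SIAM J.\ Math.\ Data Sci.}, vol.~1, 2019.
\bibitem{anthony} M.~Anthony, ``Almost every Boolean function has central threshold degree,'' arXiv:2610.15057, 2026.
\bibitem{kyng} R.~Kyng and S.~Sachdeva, ``Approximate Gaussian elimination for Laplacians: fast, sparse, and simple,'' in {\it Proc.\ IEEE FOCS}, 2016.
\bibitem{eyy} L.~Erd\H{o}s, H.-T. Yau, and J.~Yin, ``Bulk universality for generalized Wigner matrices,'' {\it Probab.\ Theory Related Fields}, vol.~154, 2012.
\bibitem{tv} T.~Tao and V.~Vu, ``Random matrices: the distribution of the smallest singular values,'' {\it Geom.\ Funct.\ Anal.}, vol.~20, 2010.
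\bibitem{freedman} J.~A. Tropp, ``Freedman's inequality for matrix martingales,'' {\it Electron.\ Commun.\ Probab.}, vol.~16, 2011.
\bibitem{odonnell} R.~O'Donnell, {\it Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{decoupling} V.~H. de la Pe\~na and E.~Gin\'e, {\it Decoupling: From Dependence to Independence}. Springer, 1999.
\bibitem{ay} E.~Abbe and M.~Ye, ``Reed--Muller codes polarize,'' arXiv:1901.11533, 2019.
\bibitem{assv} E.~Abbe, C.~Sandon, V.~Shashkov, and M.~Viazovska, ``Polynomial Freiman--Ruzsa, Reed--Muller codes and Shannon capacity,'' arXiv preprint, 2024.
\end{thebibliography}

\section{Appendix}
\subsection{More Proofs}
Let $Z_x$ be fixed PSD matrices of size $N\ge2$ and norm at most $b$. Let $\xi_x$ be i.i.d.\ Ber$(s)$, and put $U=\|s\sum_xZ_x\|$. Integrating the matrix Freedman inequality gives
\begin{align}
\E\Big\|\sum_x(\xi_x-s)Z_x\Big\|&=O(\sqrt{Ub\log N}+b\log N), \label{bern1}\\
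\E\Big\|\sum_x\xi_xZ_x\Big\|&=O(U+b\log N). \label{bern2}
\end{align}
For diagonal $Z_x$, these bound the maximum of $N$ scalar sums.

\begin{proof}[Proof of Theorem \ref{rm}]
Over any field, the kernel of $\RM(m,d)$ is the row space of $\RM(m,m-d-1)$ with column $x$ multiplied by $(-1)^{\wt(x)}$. The cases $d=0$ and $d=m$ are trivial. By duality, we may thus assume $1\le d\le(1/2-\sigma)m$.

Identify $\{0,1\}^m$ with $\F_2^m$, and let $\D=\{J\subseteq[m]:|J|\le d\}$. Over $\mR$, the row space is spanned by the characters $\chi_J$, $J\in\D$. We may therefore use the unit columns $v_x=k^{-1/2}(\chi_J(x))_{J\in\D}$. Their Gram matrix is
\begin{align}
Q_{xy}=c(x+y),\qquad c=\frac1k\sum_{J\in\D}\chi_J .
\end{align}

{\it The pool.} A uniform $J\in\D$ has $|J|=d$ with probability at least $1-d/(m-d)\ge2\sigma$. Given this, for $S\ne\emptyset$, the event $J\triangle S\in\D$ requires $|J\cap S|\ge|S|/2$. By Markov's inequality, it has probability at most $2d/m\le1-2\sigma$. So the eigenvalues \eqref{autocorr} with $S\neq\emptyset$ are at most $1-4\sigma^2$.

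Let $\Omega$ contain each point independently with probability $s$, where $k^{1+\Omega(1)}\le s2^m\le k^{O(1)}$. Apply \eqref{bern1} to the rank-one projections onto $v_x$ and onto $v_x\otimes v_x$. W.h.p., the columns in $\Omega$ satisfy the size conditions and conditions 1) and 3) of Definition \ref{mixing}, for some fixed $\e$. A uniform $k$-subset $T$ of $\Omega$ is a uniform $k$-subset of the cube. It remains to deal with condition 2).

{\it Small degrees.} Let $\delta_0=39^{-4}$, suppose $d\le\delta_0m$, and take $s=k^2/2^m$. A function of degree $d$ satisfies $\|c\|_p\le(p-1)^{d/2}\|c\|_2$ for $p\geq 2$ under the uniform measure \cite[Thm.~9.21]{odonnell}. Since $\|c\|_2=k^{-1/2}$ and $k\ge(m/d)^d$, we get $\|c\|_{40}\le k^{-3/8}$. The expected number of pairs in $\Omega$ with $|Q_{xy}|>k^{-1/4}$ is then at most $k^4k^{10}k^{-15}=o(1)$. So Theorem \ref{main} applies to $\Omega$.

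{\it Large degrees.} Suppose $d>\delta_0m$. Call a quantity {\it negligible} if it is $2^{-\Omega(m)}$, or equivalently $k^{-\Omega(1)}$. The ratio $r=k/2^m$ is negligible. Define the pseudometric
\begin{align*}
\partial(x,y)=\min\{\wt(x+y),\,m-\wt(x+y)\}.
\end{align*}
Fix $\omega>0$ so small that a ball of radius $2\omega m$ has $L\le r^{-1/10}$ points, and take $s=r^{9/10}$. Call distinct points $x,y$ {\it close} if $\partial(x,y)\le\omega m$.

The sum $\sum_{|J|=i}\chi_J(a)$ is the coefficient of $z^i$ in $(1-z)^{\wt(a)}(1+z)^{m-\wt(a)}$. For $a=x+y$ and $|z|=\vartheta=d/(m-d)$, this polynomial has modulus at most $(1+\vartheta^2)^{\partial}(1+\vartheta)^{m-2\partial}$, where $\partial=\partial(x,y)$. We have $\vartheta^{-d}(1+\vartheta)^m\le(m+1)k$ and $(1+\vartheta^2)/(1+\vartheta)^2\le1-\delta_0$. By Cauchy's estimate, distinct points that are not close satisfy
\begin{align}
|Q_{xy}|\le\nu:=(m+1)^2(1-\delta_0)^{\omega m},
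\end{align}
which is negligible.

Let $B$ be the set of points of $\Omega$ that are close to another point of $\Omega$. Then $\E|B|\le2^ms^2L\le r^{7/10}k$. Since $sL$ is negligible, there is a constant $t$ with $2^mt!(sL)^{t-1}\to0$. By a union bound, w.h.p.\ each ball of radius $2\omega m$ contains at most $t$ points of $\Omega$, and so does each component of the closeness graph on $\Omega$.

Let $F$ be $Q$ with the entries at distance $\partial\le2\omega m$ set to zero. We claim that w.h.p.
\begin{align}
\|F_{B,B}\|\quad\text{and}\quad\max_y\sum_{x\in B}F_{xy}^2\quad\text{are negligible.} \label{claim}
\end{align}
We first finish the proof assuming \eqref{claim}.

The points of one component are separated by some set $J_0$ of $t$ coordinates. Consider the characters $\chi_{J\cup J'}$ with $J'\subseteq J_0$, $J\cap J_0=\emptyset$ and $|J|\le d-t$. By Parseval's identity in $J'$, they already show that the Gram matrix of the component has least eigenvalue at least $\binom{m-t}{\le d-t}/k$. This is bounded below by a positive constant. The entries of $Q_{B,B}$ between different components form a matrix of norm at most $t\nu+2\|F_{B,B}\|$. Hence the eigenvalues of $Q_{B,B}$ lie between two positive constants.

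In particular, the columns in $B$ are independent. For $y\in\Omega\setminus B$, the squared norm of the projection of $v_y$ onto their span is
\begin{align*}
O\Big(\sum_{x\in B}Q_{xy}^2\Big)=O\Big(t\nu^2+\sum_{x\in B}F_{xy}^2\Big),
\end{align*}
which is negligible.

Condition on $\Omega$ and on $T\cap B$. Project the columns of $\Omega\setminus B$ onto the orthogonal complement of those in $T\cap B$, which has dimension $k'=k-|T\cap B|$. The projected columns satisfy condition 2) by the last bound. Condition 1) persists, since $\|Q_{B,B}\|k/|\Omega|$ and $|B|/k$ are negligible. Condition 3) persists, since projecting decreases the Gram matrix in the PSD order, and deleting columns cannot increase $\lambda_2$. So they form an $\e'$-mixing frame for a fixed $\e'$. The set $T\setminus B$ is a uniform $k'$-subset of it, and Theorem \ref{main} shows that $T$ is a basis w.h.p.

It remains to prove \eqref{claim}. We use decoupling \cite{decoupling} and estimate one side of the submatrix at a time, as in \cite{tropp-sub}. Let $\xi_x$ indicate that $x\in\Omega$. Let $\Xi$ be the diagonal matrix with entries $\xi_x\sum_{x'\text{ close to }x}\xi_{x'}$. These are at least $1$ on $B$, so $\|F_{B,B}\|\le\|\Xi F\Xi\|$.

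Every nonzero term $\xi_x\xi_{x'}F_{xy}\xi_y\xi_{y'}$ of $\Xi F\Xi$ involves four distinct points. Color the cube at random with four colors, and keep the terms in which $x,x',y,y'$ have colors $1,2,3,4$. Given the coloring, the four parts of $\Omega$ are independent, and enlarging nonnegative diagonal factors cannot decrease a norm. By Jensen's inequality,
\begin{align}
\E\|\Xi F\Xi\|\le4^4\,\E\|R_1MR_3\|,\quad M=D_2FD_4 .
\end{align}
Here $R_1,D_2,R_3,D_4$ are diagonal and come from four independent Ber$(s)$ subsets of the cube. The matrix $R_i$ is the indicator of the $i$th subset, and $D_i(x)\le L$ counts its points that are close to $x$.

Each $D_i$ is a sum of at most $L$ translates of an indicator. So \eqref{bern2} gives
\begin{align}
\E\|D_iQD_i\|&\le L\,\E\Big\|\sum_xD_i(x)v_xv_x^T\Big\|\notag\\
&=O(L^2(s/r+m))=O(r^{-3/10}). \label{dqd}
\end{align}
Since $Q\succeq0$ and $\|Q-F\|\le L$, it follows that $\E\|M\|=O(r^{-3/10})$. Also $\E\|D_i\|=O(m)$ by \eqref{bern2}, so $\E\max_{x,y}|M_{xy}|=O(m^2\nu)$.

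Fix $M$, with rows $M_x$. Apply \eqref{bern2} first over $R_1$, and then in its diagonal form over $R_3$:
\begin{align*}
\E\|R_1MR_3\|^2&=O\big(s\|M\|^2+m\,\E\max_x|R_3M_x|^2\big)\\
&=O\big(ms\|M\|^2+m^2\max_{x,y}M_{xy}^2\big).
\end{align*}
Taking square roots and averaging over $M$ gives $O(mr^{3/20}+m^3\nu)$, which is negligible.

The same decoupling with two colors, followed by \eqref{bern2}, gives
\begin{align*}
\E\max_y\sum_{x\in B}F_{xy}^2&\le4\,\E\max_y\sum_xR_1(x)D_2(x)F_{xy}^2\\
&=O\big(s\,\E\|D_2QD_2\|+m^2\nu^2\big).
\end{align*}
This is negligible by \eqref{dqd}. Markov's inequality now yields \eqref{claim}.
\end{proof}

The last proof combines two devices from the binary case: independent copies of a smaller cube \cite{ay}, and the action of symmetries on a single degree \cite{assv}.

\begin{proof}[Proof of Theorem \ref{anyfield}]
By \cite{kkmpsu}, binary RM codes of constant rate achieve capacity on the erasure channel under block decoding. This is the statement in characteristic $2$, so assume that the characteristic is not $2$. By the description of the kernel above, it suffices to prove the following and apply it to the degree $m-d-1$. {\it If $s>\mu$, then w.h.p.\ no nonzero multilinear polynomial of degree at most $d$ vanishes on a Ber$(s)$ subset of $\{0,1\}^m$.}

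Let $l=\lceil2\log_2m\rceil$ and $m'=m-l$, and let $T$ be a Ber$(s)$ subset of $\{0,1\}^{m'}$. Let $V_i$ be the space of degree-$i$ parts of the polynomials of degree at most $i$ that vanish on $T$. Put $\gamma_i=\E\dim V_i/\binom{m'}i$.

In a graded monomial order, the leading monomials of the polynomials vanishing on $T$ form an upward closed family, and $\dim V_i$ of them have degree $i$. By the local LYM inequality, $\gamma_i$ is nondecreasing. Since $\sum_i\dim V_i=2^{m'}-|T|$,
\begin{align*}
s=2^{-m'}\sum_i(1-\gamma_i)\tbinom{m'}i\le2^{-m'}\tbinom{m'}{\le d}+1-\gamma_d .
\end{align*}
The first term on the right tends to $\mu$, because $l=o(\sqrt m)$. So $\gamma_i\le\gamma<1$ for all $i\le d$, with $\gamma$ fixed.

For a space $U$ of homogeneous multilinear polynomials of degree $i$, let
\begin{align}
\varphi(U)=\E\dim(V_i\cap U)-\gamma_i\dim U .
\end{align}
We have $\varphi(U+U')+\varphi(U\cap U')\ge\varphi(U)+\varphi(U')$. So the maximizers of $\varphi$ are closed under sums, and the largest one is invariant under the symmetries of the cube. The map $x_a\mapsto1-x_a$ acts on degree-$i$ parts as $x_a\mapsto-x_a$. As $-1\ne1$, an invariant space is spanned by monomials. Permutations of the variables then force it to be zero or the whole space. In both cases $\varphi=0$. Hence $\E\dim(V_i\cap U)\le\gamma\dim U$ for every $U$ and $i\le d$. By induction, $2^l$ independent copies of $V_i$ have a nonzero common element with probability at most $2^m\gamma^{2^l}$.

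Now suppose that a nonzero $f$ of degree $i\le d$ vanishes on a Ber$(s)$ subset of $\{0,1\}^m$. Choose $l$ variables that avoid some monomial of $f$ of degree $i$. The $2^l$ restrictions of $f$ obtained by fixing these variables have the same nonzero degree-$i$ part. They vanish on independent random sets, so this part lies in $2^l$ independent copies of $V_i$. A union bound over $i$ and the chosen variables bounds the probability by $(d+1)m^l2^m\gamma^{m^2}\to0$.
\end{proof}

\end{document}
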